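# Program Repair Converges Faster Than It Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repair has to be good. It does not have to be any particular program. Existing analyses of *distribution-guided inductive synthesis* (DIGITS) fix one good program and show that $n$ samples learn it, an argument that cannot give a rate better than $1/n$. We ask how quickly the *quality* of the returned repair converges, and we find the exact rates for smooth problems. If the optimal repair changes $d\ge2$ weights of a linear test, the excess semantic distance has order $n^{-2(d+1)/(d+3)}$ under the worst possible synthesizer. If it changes $d$ thresholds of a decision tree, the order is $n^{-4d/(3d+1)}$. One repairable test that ought to be left alone brings both rates back to $1/n$. *Syntactic cost minimization*, introduced as a heuristic, attains $n^{-2d/(d+1)}$ in all of these cases, and no synthesizer that is blind to the threshold of the postcondition does better. We also obtain limit laws with explicit constants.

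## 1 Introduction

Probabilistic program repair, introduced by Albarghouthi, D'Antoni, and Drews [1], asks for a program that satisfies a probabilistic postcondition and disagrees as rarely as possible with a given program $P$. Their algorithm, DIGITS, draws $n$ inputs, asks a synthesizer for one program per labeling of these inputs, and returns the correct candidate closest to $P$.

In this paper, we study the *gap* of DIGITS: the distance from $P$ to the returned repair, minus the optimal distance. The known guarantees [1,8] follow the one labeling produced by a fixed, nearly optimal program. They bound the gap by $O(\log n/n)$ at best. Learning theory can sometimes remove the logarithm [9], but it goes no further, because the programs consistent with that labeling typically differ by order $1/n$. DIGITS, however, pays for *all* the labelings. What do the others contribute?

**Technique: Small Cells in Thin Caps.** The samples cut the space of repairs into cells, one per labeling. The correct repairs with gap at most $\gamma$ form a cap of thickness $\gamma$ and width $\sqrt\gamma$. Even when this cap is much thinner than a typical cell, it passes through many cells. A few of them are small enough to fit inside it, and on their labelings *every* synthesizer must return an excellent repair.

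**Theory: Exact Rates.** We determine the scale at which such cells appear, and the smaller scale at which the cap first contains a corner of a cell. The first scale governs arbitrary synthesizers, and the second governs cost minimization. Table 1 lists the resulting exponents. They *increase* with the number of repaired constants.

| Constants changed | Worst synthesizer, one linear test | Worst synthesizer, $d$ thresholds | Cost minimization |
|---|---|---|---|
| $2$ | $6/5$ | $8/7$ | $4/3$ |
| $3$ | $4/3$ | $6/5$ | $3/2$ |
| $5$ | $3/2$ | $5/4$ | $5/3$ |
| $d$ | $\frac{2(d+1)}{d+3}$ | $\frac{4d}{3d+1}$ | $\frac{2d}{d+1}$ |

**Table 1.** Exponents $\nu$ for which the gap has order $n^{-\nu}$. Earlier analyses give $\nu=1$.

**Application: Fair Linear Classifiers.** We verify our hypotheses for group-fairness repair of linear classifiers over Gaussian mixtures. With any synthesizer, the bound on the number of synthesizer calls needed for gap $\varepsilon$ falls from $\tilde O(\varepsilon^{-(d+1)})$ to $O(\varepsilon^{-(d+3)/2})$.

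**Contributions.**

- We find the exact rate of DIGITS under the worst synthesizer (Theorems 1 and 2).
- We find its rate under cost minimization and prove this rate optimal (Theorems 3 and 4).
- We show that the returned program can approach the optimal *program* polynomially more slowly than $1/n$. This corrects a corollary of [1] (Corollary 1).
- We derive improved bounds on samples and synthesizer calls (Corollaries 2 and 3).

All proofs are in Appendix A.

## 2 Illustrative Example

In this section, we derive the rates informally for a program with two holes.

**Example Program.** Two departments hire on the basis of different exams.

```
fun hire(dept, score1, score2)
  if dept == 1 then dec = score1 >= ●1
               else dec = score2 >= ●2
  return dec
```

The original program fills both holes with $3/4$. A repair is a pair $\theta\in[0,1]^2$.

**Precondition and Postcondition.** The department is uniform on $\{1,2\}$, the scores are uniform on $[0,1]$, and all three are independent. An applicant is *qualified* with probability equal to the score that their department reads. We require
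$$\mathbb P(\mathsf{dec}\mid\mathsf{qualified})>3/4,\qquad\text{that is,}\qquad\theta_1^2+\theta_2^2<1/2 .$$
The semantic distance is $\frac12(|\theta_1-\frac34|+|\theta_2-\frac34|)$. Its infimum over correct programs is $1/4$, approached at $\theta^*=(\frac12,\frac12)$. The correct programs with gap at most $\gamma$ form a circular cap of area about $\frac83\gamma^{3/2}$.

**Finding Repairs.** Each sample cuts the square along a horizontal or a vertical line, so labelings correspond to rectangles of a random grid. Near $\theta^*$, a synthesizer that minimizes the change to the constants returns the upper right corner of each rectangle. The cap contains on the order of $n^2\gamma^{3/2}$ corners, which suggests a gap of $n^{-4/3}$.

An adversarial synthesizer avoids the cap unless a whole rectangle lies inside it. A fraction of order $(n\gamma)^2$ of the rectangles have both sides shorter than $\gamma$. The cap therefore contains on the order of $n^4\gamma^{7/2}$ rectangles, which suggests a gap of $n^{-8/7}$.

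Theorems 1 and 3 confirm both guesses. Writing $G_n^{\rm cost}$ and $G_n^{\rm adv}$ for the two gaps, they give
$$\mathbb P\big(n^{4/3}G^{\rm cost}_n>t\big)\to\exp\big(-\tfrac23t^{3/2}\big),\qquad \mathbb P\big(n^{8/7}G^{\rm adv}_n>t\big)\to\exp\big(-\tfrac4{15}t^{7/2}\big).$$

## 3 Smooth Repair Problems

In this section, we define our repair models, our assumptions, and the two gaps.

**Program Model.** A sketch has $J$ tests, and test $j$ has its own block of holes $\theta_j\in\mathbb R^{d_j}$. Its programs are
$$P_\theta(x)=\Phi(x,T_1,\dots,T_J),\qquad T_j=\big[\langle a_j(x),\theta_j\rangle\le b_j(x)\big],$$
where $\Phi$ is Boolean-valued, $a_j(x)\ne0$, and $\theta$ ranges over a compact set $\Theta$. This covers decision trees with axis-parallel or oblique splits, and linear classifiers with one weight held fixed. There are $O(n^{d_1+\dots+d_J})$ labelings of $n$ inputs, so the VC dimension is finite.

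**Repair Problem.** Inputs are drawn from the precondition. We write $Er(\theta,\theta')=\mathbb P(P_\theta\ne P_{\theta'})$, and the original program is $P=P_{\theta^0}$. The postcondition is $e(\theta)>c$, where $e$ is an expression over probabilities. We call $\theta$ *correct* if it holds. Let OPT be the infimum of $Er(\theta^0,\theta)$ over correct $\theta$, and put
$$f(\theta)=Er(\theta^0,\theta)-\mathrm{OPT}.$$
The *gap* of $\theta$ is $f(\theta)$ if $\theta$ is correct, and $\infty$ otherwise. The *cap* $K_\gamma$ is the set of $\theta$ with gap at most $\gamma$.

We fix an interior point $\theta^*$ of $\Theta$ with $f(\theta^*)=0$ and $e(\theta^*)=c$, and translate so that $\theta^*=0$. Test $j$ is *moved* if $\theta^0_j\ne\theta^*_j$, and *pinned* otherwise. Pinned tests arise naturally: the semantic distance has a kink wherever a test is unchanged, as an $\ell_1$ penalty does.

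Let the moved tests be $1,\dots,m$. Put $d=d_1+\dots+d_m$ and $d_{\min}=\min_{j\le m}d_j$. Write $\theta=(\xi,\zeta)$, where $\xi\in\mathbb R^d$ holds the moved blocks and $\zeta$ the pinned ones. **We assume $d\ge2$ throughout.**

**Inputs as Hyperplanes.** After the translation, put $u_j=a_j/\|a_j\|$ and $y_j=b_j/\|a_j\|$. An input determines the hyperplane $\langle u_j,\theta_j\rangle=y_j$ in $\mathbb R^{d_j}$, with *normal* $u_j$ and *offset* $y_j$. The input has *type* $j$ if $|y_j|<|y_i|$ for all $i\neq j$, and flipping $T_j$ alone changes the output of $P_{\theta^*}$. An input has at most one type. We write $\sigma$ for surface measure on a unit sphere or a product of spheres; on $\{\pm1\}$ it is counting measure.

**Assumptions.** The problem is *smooth* if the following hold.

- **(S1)** $\mathbb P(|y_j|\le r)=O(r)$, and $\mathbb P(|y_i|\le r,\,|y_j|\le r)=O(r^2)$ for $i\ne j$. The law of $(u_j,y_j)$, restricted to inputs of type $j$, has a density $\varphi_j(u,y)$ with respect to $\sigma(du)\,dy$. This density is bounded near $y=0$, is continuous at $y=0$ for almost every $u$, and satisfies $\int\varphi_j(u,0)\,d\sigma>0$.
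- **(S2)** $Er(\theta,0)\to0$ implies $\theta\to0$.
- **(S3)** There are $\lambda>0$ and $w=(w_1,\dots,w_m)\in\mathbb R^d$, with every block $w_j\ne0$, such that both $f$ and $g=\lambda(e-c)$ equal $\langle w,\xi\rangle+O(\|\xi\|^2+\|\zeta\|)$ near $0$.

Condition (S3) is the Lagrange multiplier rule. Smoothness suffices for our upper bounds. Lower bounds also need the usual second-order conditions on the Lagrangian $L=f-g$. A smooth problem is *regular* if the following hold.

- **(R1)** The caps $K_\gamma$ shrink to the point $0$ as $\gamma\to0$.
- **(R2)** Near $0$, the functions $f(\cdot,0)$ and $g(\cdot,0)$ are $C^2$, and $L(\xi,\zeta)\ge L(\xi,0)+\kappa\|\zeta\|$ for some $\kappa>0$. The quadratic form $Q$ defined by $L(\xi,0)=Q(\xi)+o(\|\xi\|^2)$ is positive definite on $w^\perp$.

*Example 1.* The problem of Sect. 2 is regular, with $w=(-\frac12,-\frac12)$, $Q(\xi)=\frac12\|\xi\|^2$, and $\varphi_j(1,0)=\frac12$.

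Regular problems exist for all block sizes. Take $m$ departments, and let department $j$ test $\theta_{j0}+\langle\theta'_j,z_j\rangle\le\mathsf{score}_j$, with independent $z_j$ uniform on $[-1,1]^{d_j-1}$. Let $\Theta$ keep the left side in $[0,1]$. Start from intercepts $3/4$ and small nonzero slopes. The correct programs form the ellipsoid $\frac1m\sum_j(\theta_{j0}^2+\frac13\|\theta_j'\|^2)<\frac14$. The distance is at least $\frac34-\frac1m\sum_j\theta_{j0}$, with equality near the optimum. Adding a department with no qualified applicants adds a pinned test.

**Synthesizers.** A *version space* is the set of all $\theta\in\Theta$ that produce a given realizable labeling of the samples. DIGITS obtains one program from each version space and returns the one with the least gap. As in the analysis of [1], verification is exact. Define
$$G_n^{\rm adv}=\min_V\ \sup_{\theta\in V}\operatorname{gap}(\theta),\qquad G_n^{\rm cost}=\min_V\ \operatorname{gap}(\theta_V),$$
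where $V$ ranges over version spaces and $\theta_V$ is described below.

The first quantity bounds the gap of every synthesizer, and a synthesizer that always returns a nearly worst program approaches it. Solution propagation [1] does not hinder such a synthesizer, since a nearly worst program stays nearly worst when its version space shrinks.

The point $\theta_V$ minimizes the *syntactic cost*, a positively weighted $\ell_1$ distance to $\theta^0$, over the closure of $V$. This idealizes the approximate minimization of [1]; the closure is needed because some constraints are strict. Whenever we discuss cost minimization, we assume that $\theta^*$ and $\theta^0$ differ in every hole of every moved test.

We write $X_n=O_{\mathbb P}(r_n)$ if $\limsup_n\mathbb P(X_n>tr_n)\to0$ as $t\to\infty$. We write $X_n=\Theta_{\mathbb P}(r_n)$ if, in addition, $\limsup_n\mathbb P(X_n\le tr_n)\to0$ as $t\to0$. Positive constants $C$ and $\kappa$ depend on the problem and may change from line to line.

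## 4 Convergence of the Gap

We first describe version spaces and caps near the optimum. A *cell* of test $j$ is a maximal subset of $\mathbb R^{d_j}$ on which $T_j$ is constant for every sample of type $j$. Cells are convex. Let $B(r)$ be the closed ball of radius $r$ about $0$, and put $r_n=n^{-0.55}$.

**Lemma 1 (Locality).** *In a smooth problem, $\kappa\|\theta\|\le Er(\theta,0)\le C\|\theta\|$ on $\Theta$. With probability tending to $1$, the version space of every $\theta\in B(r_n)$ is the product of the cells containing $\theta_1,\dots,\theta_J$, and it lies in $B(Cr_n)$.*

**Lemma 2 (Shape of the cap).** *In a smooth problem, for small $\gamma$,*
$$K_\gamma\supseteq\big\{\|\xi\|^2+\|\zeta\|\le\kappa\gamma,\ \ \gamma/4\le\langle w,\xi\rangle\le3\gamma/4\big\}.\tag{1}$$
*In a regular problem, near $0$,*
$$\kappa(\|\xi\|^2+\|\zeta\|)\le L+Cf^2,\tag{2}$$
*and $\|\xi\|^2+\|\zeta\|+|\langle w,\xi\rangle|\le C\gamma$ on $K_\gamma$ for small $\gamma$.*

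### 4.1 Arbitrary Synthesizers

Define
$$\nu_1=\frac{2(d+m)}{d+2m+1},\qquad\nu_2=\frac{2(d_{\min}+1)}{d_{\min}+2},\qquad\nu_{\rm adv}=\min(\nu_1,\nu_2).$$
Since $1\le m\le d$ and $d\ge2$, we have $8/7\le\nu_{\rm adv}<2$. The constants $\Lambda_0,\Lambda_1\in(0,\infty)$ in the limit laws below are given by formula (5) of the appendix.

**Theorem 1 (Worst synthesizer).** *Suppose that no test is pinned.*

1. *If the problem is smooth, then $G_n^{\rm adv}=O_{\mathbb P}(n^{-\nu_{\rm adv}})$.*
2. *If it is regular, then $G_n^{\rm adv}=\Theta_{\mathbb P}(n^{-\nu_{\rm adv}})$.*
3. *If it is regular and $d\le(m+1)d_{\min}$, then $\nu_{\rm adv}=\nu_1$, and for all $t>0$,*
$$\mathbb P\big(n^{\nu_1}G_n^{\rm adv}>t\big)\to\exp\big(-\Lambda_1t^{(d+2m+1)/2}\big).$$

The condition in part 3 holds whenever all tests have the same size. Taking $m=1$ and $m=d$ gives the worst-synthesizer columns of Table 1.

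The exponent $\nu_2$ reflects a second obstacle. Every test must contribute a tiny cell of its own, and the smallest test has the fewest cells to offer. For instance, one threshold test limits the exponent to $4/3$, however many weights the other tests have.

A pinned test does more harm, because the cap is narrow in all of its directions.

**Theorem 2 (Pinned tests).** *In a regular problem with at least one pinned test, $G_n^{\rm adv}=\Theta_{\mathbb P}(1/n)$.*

### 4.2 Syntactic Cost Minimization

Put $\nu_{\rm cost}=2d/(d+1)$. This is strictly larger than $\nu_{\rm adv}$.

**Theorem 3 (Cost minimization).** *In a smooth problem, with any number of pinned tests, $G_n^{\rm cost}=O_{\mathbb P}(n^{-\nu_{\rm cost}})$. If the problem is regular, then for all $t>0$,*
$$\mathbb P\big(n^{\nu_{\rm cost}}G_n^{\rm cost}>t\big)\to\exp\big(-\Lambda_0t^{(d+1)/2}\big).$$

The heuristic was motivated in [1] by a correlation between syntactic and semantic change. For moved tests, this correlation plays no role in the limit: $\Lambda_0$ does not involve the cost. What helps is that minimizers lie at corners of cells. The $\ell_1$ form of the cost matters only for pinned tests, which it leaves exactly unchanged.

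A synthesizer that knew the optimum could simply return a correct program next to it. The synthesizer of DIGITS, however, is not shown the postcondition. Hiding only the threshold $c$, and only slightly, already makes $\nu_{\rm cost}$ the best possible exponent.

**Theorem 4 (Optimality).** *Take a regular problem, fix $t>0$, and let $\gamma=tn^{-\nu_{\rm cost}}$. Replace $c$ by $c+s/\lambda$, where $s$ is uniform on $[0,\sqrt\gamma]$ and independent of the samples, and measure gaps in the new problem. There is a constant $C$, independent of $t$, such that:*

1. *Every synthesizer that does not depend on $s$ achieves gap at most $\gamma$ with probability at most $Ct^{(d+1)/2}+o(1)$. It may be randomized and may know the entire original problem.*
2. *Cost minimization achieves gap at most $C\gamma$ with probability at least $1-Ct^{-(d+1)/2}-o(1)$.*

### 4.3 The Returned Program

The best candidate may lie anywhere along the cap, and the cap is much wider than a cell.

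**Corollary 1 (Slow convergence to the optimal program).** *In a regular problem, the repair $\hat\theta$ returned under cost minimization satisfies $Er(\hat\theta,\theta^*)=\Theta_{\mathbb P}(n^{-d/(d+1)})$.*

Corollary 2 of [1] states that the *returned* program is, with high probability, within $\Delta+\varepsilon$ of the optimal one. Here $\varepsilon\le\alpha$, and $\Delta$ is the distance from the optimum to the nearest program whose $\alpha$-neighborhood is entirely correct. In the example of Sect. 2, the program $(\frac12-3\alpha,\frac12-3\alpha)$ shows that $\Delta\le3\alpha$. The sample bound allows $\varepsilon=\alpha=O(\log n/n)$, whereas the true distance has order $n^{-2/3}$.

That corollary therefore holds for *some enumerated* program, but not for the returned one. The main convergence theorems of [1,8] are stated for an enumerated program and are unaffected.

## 5 Application to Fair Classifiers

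We now restate Theorem 1 as a bound on resources and apply it to a standard repair task.

**Corollary 2 (Samples and calls).** *Take a smooth problem with no pinned test, and let $0<\varepsilon,\delta\le\frac12$. For every synthesizer, $n=O(\varepsilon^{-1/\nu_{\rm adv}}\log\frac1\delta)$ samples give gap at most $\varepsilon$ with probability at least $1-\delta$. For a single linear test and fixed $\delta$, trie-based DIGITS then makes $O(\varepsilon^{-(d+3)/2})$ synthesizer calls.*

**Corollary 3 (Group fairness).** *Let there be two groups, each of positive probability, whose features follow finite mixtures of nondegenerate Gaussians on $\mathbb R^d$, $d\ge2$. Let $P$ be a halfspace, let the repair model consist of all halfspaces, and let the postcondition be*
$$\mathbb P(\mathsf{dec}\mid\mathsf{minority})\,/\,\mathbb P(\mathsf{dec}\mid\neg\mathsf{minority})>c .$$
*The following holds for almost every $c$. If $P$ is incorrect and some correct halfspace is closer to $P$ than both constant classifiers are, then $G_n^{\rm adv}=O_{\mathbb P}(n^{-2(d+1)/(d+3)})$.*

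**Scope.** Our results are asymptotic for a fixed problem, and the constants depend on $d$. More holes improve the rate per sample, but they also increase the work per sample. We do not treat sketches in which one hole feeds several tests. When $d>(m+1)d_{\min}$, we determine the order of $G_n^{\rm adv}$ but not its limit law.

## 6 Related Work

**Program Repair and Synthesis.** The repair problem, DIGITS, and the cost heuristic are due to Albarghouthi et al. [1]. The closest later work is by Drews et al. [8]. They show that the trie makes at most $n$ synthesizer calls per realizable labeling, and they prune labelings that are far from $P$. Their accuracy guarantee is that of [1]. We use their bound on calls and reduce the number of samples to which it is applied.

**Learning Theory and Statistics.** Hopkins et al. [10] run a learner on all labelings of an unlabeled sample to reduce agnostic to realizable learning. Hanneke [9] studies when the logarithm in the bound of Blumer et al. [4] can be removed. In regression, Olive and Hawkins [11] show that the best fit through a minimal subset of the data is within $O_{\mathbb P}(1/n)$ of the true coefficients. These results all measure distance to a fixed target. Ours use the freedom to land anywhere in the cap.

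**Stochastic Geometry.** Schulte and Thäle [14] prove Weibull limits for the smallest simplex formed by random hyperplanes. We borrow their coordinates for a simplex: a vertex and the offset of the opposite facet. Chenavier and Hemsley [7] treat the smallest inradius in the plane. The shapes of small cells, including their tendency to be simplices, are studied in [3,6,13].

Those works concern typical cells or windows of fixed shape. Our window flattens as it shrinks, and containment in it is the rare event. Our cells are also products, which causes the competition between $\nu_1$ and $\nu_2$. That competition parallels the role of the densest subgraph in thresholds for random graphs [5].

**Random Search.** The accuracy of independent random search over a ball is governed by the volume of a cap [12], which gives the rate $N^{-2/(d+1)}$ for $N$ points. Theorem 3 shows that the strongly dependent corners generated by only $n$ samples perform like $N\asymp n^d$ independent points.

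## A Proofs

We use two published results.

- **The $\varepsilon$-net theorem** [4], applied to symmetric differences. For a class of finite VC dimension, with probability tending to $1$, any two programs that agree on all $n$ samples are at distance $O(\log n/n)$.
- **Poisson approximation** [2, Theorem 1]. Let $W=\sum_aI_a$ be a finite sum of indicators. Suppose that each $I_a$ is independent of $(I_b)_{b\notin N_a}$, where $a\in N_a$. Then $|\mathbb P(W=0)-\exp(-\mathbb EW)|\le b_1+b_2$, where
$$b_1=\sum_a\sum_{b\in N_a}\mathbb EI_a\,\mathbb EI_b,\qquad b_2=\sum_a\sum_{b\in N_a\setminus\{a\}}\mathbb E[I_aI_b].$$

By (S1), the hyperplanes of the samples of each type are almost surely in general position. We assume this throughout.

**Proof of Lemma 1.** If $|y_j|>r$, then $T_j$ is constant on $B(r)$. Call an input *$r$-double* if two of its offsets have absolute value at most $r$. On any other input, two programs in $B(r)$ disagree exactly when the input has some type $j$ and the programs give different values to $T_j$.

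Take $r=\|\theta\|$. By (S1) and dominated convergence,
$$Er(\theta,0)=\sum_{j=1}^J\int|\langle u,\theta_j\rangle|\,\varphi_j(u,0)\,d\sigma(u)+o(\|\theta\|).$$
The sum is a norm of $\theta$. This proves the first claim near $0$, and (S2) extends it to the bounded set $\Theta$.

By the first claim and the $\varepsilon$-net theorem, with probability tending to $1$ every version space $V$ that meets $B(r_n)$ lies in $B(Cr_n)$. With probability $1-O(nr_n^2)=1-o(1)$, no sample is $2Cr_n$-double. Then $V=X\cap B(2Cr_n)$, where $X$ is the product of cells in the statement. Since $X$ is convex and this intersection lies in $B(Cr_n)$, we have $X=V$. ∎

**Proof of Lemma 2.** Inclusion (1) is immediate from (S3).

In a regular problem, $Q+C\langle w,\cdot\rangle^2$ is positive definite for large $C$. Put $N=\|\xi\|^2+\|\zeta\|$. Near $0$, (R2) and (S3) give
$$\kappa N\le L+C\langle w,\xi\rangle^2\le L+C'f^2+C'N^2 .$$
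Absorbing the last term into the left side gives (2). By (R1), this applies on $K_\gamma$, where $0\le f\le\gamma$ and $L\le\gamma$. Hence $N\le C\gamma$ there, and (S3) gives $|\langle w,\xi\rangle|\le C\gamma$. ∎

### A.1 Counting Corners and Simplices

Let $\gamma=tn^{-\nu}$, with $t>0$ and $8/7\le\nu<2$ fixed. Constants do not depend on $t$, and estimates hold for large $n$. Define
$$K=\{\xi:(\xi,0)\in K_\gamma,\ \|\xi\|\le C_0\sqrt\gamma\}.$$
We take $C_0$ so large that $K$ contains the slab obtained by setting $\zeta=0$ in (1), and so that the norm constraint is redundant in the regular case. By (S3), $|\langle w,\xi\rangle|\le C\gamma$ on $K$. Also $\sqrt\gamma=o(r_n)$, because $4/7>0.55$.

Fix $p\in\{0,1\}$. A *configuration* consists of disjoint groups of sample indices, one group of size $d_j+p$ for each moved test $j$. It uses $k=d+pm$ indices in total. If $p=0$, the hyperplanes of group $j$ meet in a point of $\mathbb R^{d_j}$. If $p=1$, these hyperplanes alone determine exactly one bounded cell, a simplex.

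A configuration *succeeds* if every sample in group $j$ has type $j$, for each $j$, and the product of the $m$ points or simplices lies in $K$. Let $W$ be the number of successful configurations. Put
$$A=n\sqrt\gamma\to\infty,\qquad\beta=n\gamma\to0,\qquad\mu=A^d\beta^{pm}\sqrt\gamma .$$
Let $M=A$ if $p=0$, and $M=\min(A,A^{d_{\min}}\beta)$ if $p=1$.

**Lemma 3 (Counting).**

1. *In a smooth problem, if $M\ge1$, then $\mathbb P(W=0)\le C/\mu+C/M$. This remains true if $K$ is replaced by a translate of the slab by a vector of length $O(\sqrt\gamma)$.*
2. *In a regular problem, if $\mu$ is constant and $M\to\infty$, then $\mathbb P(W=0)\to\exp(-\Lambda_p\mu)$.*

*Proof.* **Step 1: coordinates.** Within group $j$, number the hyperplanes $(u_i,y_i)$ by $i=1,\dots,d_j$, and call these the *basis*. If $p=1$, give the remaining hyperplane index $0$. Let $D_j=|\det(u_1,\dots,u_{d_j})|\le1$, and let $(u_i^*)$ be the dual basis, so that $\|u_i^*\|\le1/D_j$.

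The basis hyperplanes meet at $v_j=\sum_iy_iu_i^*$. Write $v=(v_1,\dots,v_m)$. For $p=1$, put $s_j=y_0-\langle u_0,v_j\rangle$. Lebesgue measure on the offsets becomes $D_j\,dv_j$ if $p=0$, and $D_j\,dv_j\,ds_j$ if $p=1$.

The simplex has vertices $v_j$ and $v_j+s_ju_i^*/\langle u_0,u_i^*\rangle$ for $1\le i\le d_j$. The range of $\langle w_j,\cdot\rangle$ on it therefore has length $|s_j|\omega_j$, where $\omega_j$ depends only on the normals. Since $w_j=\sum_i\langle w_j,u_i^*\rangle u_i$, an index $i$ that maximizes $|\langle w_j,u_i^*\rangle|$ satisfies
$$\omega_j\ \ge\ \frac{|\langle w_j,u_i^*\rangle|}{|\langle u_0,u_i^*\rangle|}\ \ge\ \frac{\|w_j\|}{d_j}\,D_j .\tag{3}$$

Call the normals of a configuration *$\eta$-good* if, for each $j$, any $d_j$ vectors chosen from $w_j/\|w_j\|$ and the normals of group $j$ have determinant at least $\eta$ in absolute value. The $\sigma$-measure $\epsilon(\eta)$ of the remaining tuples of normals tends to $0$ with $\eta$. Let $W_\eta$ count the successful configurations with $\eta$-good normals.

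**Step 2: first moment.** Substitute
$$v=\sqrt\gamma\,z+\gamma\tau\,w/\|w\|^2\quad(z\in w^\perp,\ \tau\in\mathbb R),\qquad s_j=\gamma h_j/\omega_j .$$
For $p=0$ the variables $h_j$ are absent, and sums over them are zero. There are $(1+o(1))\,n^k/\prod_j(d_j+p)!$ configurations, so
$$\mathbb EW=\frac{(1+o(1))\,\mu}{\|w\|\prod_j(d_j+p)!}\int\mathbf 1[\text{success}]\prod_{j=1}^m\Big(\frac{D_j}{\omega_j^{\,p}}\prod_i\varphi_j(u_i,y_i)\Big)\,d\sigma\,dz\,d\tau\,dh .\tag{4}$$
On success, $(z,\tau,h)$ lies in a fixed bounded set and all offsets are $O(\sqrt\gamma)$. By (3) and (S1), the integrand is bounded. Hence $\mathbb EW\le C\mu$ and $\mathbb E(W-W_\eta)\le C\mu\,\epsilon(\eta)$.

Now fix generic normals and fix $(z,\tau,h)$. Every point $\xi$ of the product satisfies $\xi=\sqrt\gamma z+O(\gamma)$. The values $\langle w,\xi\rangle/\gamma$ fill an interval $I$ of length $\sum_j|h_j|$. Its closure contains $\tau$, and changing $\tau$ translates it.

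By (1), success holds for small $\gamma$ whenever $\|z\|^2\le\kappa/2$, $\tau\in[\frac38,\frac58]$, and $\sum_j|h_j|\le\frac18$. Fatou's lemma then gives $\mathbb EW_\eta\ge\kappa'\mu$ for a sufficiently small fixed $\eta$.

In a regular problem, let $Q_g$ be the quadratic term of $g(\cdot,0)$. Uniformly on the product,
$$g/\gamma=\langle w,\xi\rangle/\gamma+Q_g(z)+o(1),\qquad f/\gamma=g/\gamma+Q(z)+o(1).$$
Outside a null set, the indicator in (4) therefore converges to the indicator of
$$I+Q_g(z)\subset\big(0,\,1-Q(z)\big).$$
Integrating over $\tau$ gives $(1-Q(z)-\sum_j|h_j|)_+$. For $p=1$, integrating this over $h\in\mathbb R^m$ gives $2^m(1-Q(z))_+^{m+1}/(m+1)!$. By dominated convergence, $\mathbb EW/\mu\to\Lambda_p$, where
$$\Lambda_p=\frac{\int_{w^\perp}(1-Q(z))_+^{pm+1}\,dz}{\|w\|\,(pm+1)!}\ \prod_{j=1}^m\frac1{(d_j+p)!}\int D_j\Big(\frac2{\omega_j}\Big)^{p}\prod_i\varphi_j(u_i,0)\,d\sigma .\tag{5}$$
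In the example of Sect. 2, $D_j=1$ and $\omega_j=\frac12$. This gives $\Lambda_0=\frac83\cdot\frac14=\frac23$ and $\Lambda_1=\frac{16}{15}\cdot\frac14=\frac4{15}$.

**Step 3: overlaps.** Let the neighbors of a configuration be the configurations that share an index with it. We bound $b_2$ for $W_\eta$. Two different configurations on the same $k$ indices cannot both succeed, because types are unique.

Condition on the samples of one configuration. Consider a second configuration that shares $\ell$ indices with it, where $1\le\ell<k$, and suppose that $\ell_j$ of these lie in its group $j$. Choose its bases to contain as many shared samples as possible, namely $\rho=\sum_j\min(\ell_j,d_j)$. Its unshared samples comprise $d-\rho$ basis samples and $pm-(\ell-\rho)$ others.

Suppose that the second configuration succeeds with $\eta$-good normals. Given the normals, its unshared offsets are constrained as follows.

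- Each basis offset is $O(\sqrt\gamma)$.
- We have $\langle w,v\rangle=\sum_j\sum_i\langle w_j,u_i^*\rangle y_i=O(\gamma)$. By Cramer's rule, each coefficient has absolute value at least $\eta\|w_j\|$. So if $\rho<d$, one unshared basis offset is confined, given the other basis offsets, to an interval of length $C_\eta\gamma$.
- By (3), $|s_j|\le C_\eta\gamma$. So each non-basis offset is confined, given the basis, to an interval of length $C_\eta\gamma$.

The densities are bounded, and there are at most $n^{k-\ell}$ choices of unshared indices. If $\rho<d$, the conditional expected number of such second configurations is therefore at most
$$C_\eta\,A^{d-\rho}\sqrt\gamma\ \beta^{pm-(\ell-\rho)}=\frac{C_\eta\,\mu}{A^\rho\beta^{\ell-\rho}}.$$
The denominator has one factor for each group with $\ell_j\ge1$. That factor is $A^{\ell_j}$ if $\ell_j\le d_j$, and $A^{d_j}\beta$ otherwise. Each factor is at least $M\ge1$, so the bound is at most $C_\eta\mu/M$.

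If $\rho=d$, the conditional expected number is at most $C_\eta\beta^{k-\ell}\le C_\eta\beta$. There are boundedly many overlap patterns, so
$$b_2\le C_\eta\,\mu\,(\mu/M+\beta).$$

**Step 4: conclusion.** Disjoint configurations are independent, so $\operatorname{Var}W_\eta\le\mathbb EW_\eta+b_2$. Chebyshev's inequality and $\mathbb EW_\eta\ge\kappa'\mu$ give part 1. For a translated slab, measure $v$ from the translation vector. The offsets are still $O(\sqrt\gamma)$, so the same estimates apply.

For part 2, we have $b_1=O(\mu^2/n)\to0$ and $b_2\to0$. Hence $\mathbb P(W_\eta=0)-\exp(-\mathbb EW_\eta)\to0$. By Step 2,
$$\limsup_n|\mathbb P(W=0)-\exp(-\Lambda_p\mu)|\le C\mu\,\epsilon(\eta).$$
Now let $\eta\to0$. ∎

A cell inside the cap need not be a simplex. The next lemma accounts for the other cells.

**Lemma 4 (Other cells).** *Let $p=1$, and let $E$ be the event that $K$ contains a product of cells of the moved tests. Then $\mathbb P(E)\le C\min(\mu,A^{d_{\min}}\beta)$. If $\mu$ is constant, then $\mathbb P(E\text{ and }W=0)\to0$.*

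*Proof.* Suppose that $E$ holds. The closure of the $j$-th cell is a simple polytope on which $\langle w_j,\cdot\rangle$ varies by at most $C\gamma$. Choose a vertex $v_j$, and take the hyperplanes through it as a basis. The edges at $v_j$ have directions $\pm u_i^*$.

Follow the edge that maximizes $|\langle w_j,u_i^*\rangle|$, and give index $0$ to the hyperplane on which it ends. Its endpoint is $v_j+s_ju_i^*/\langle u_0,u_i^*\rangle$. The second inequality of (3) then gives $|s_j|\le C\gamma/D_j$.

Thus $E$ produces a *seed*. By this we mean an ordered configuration with the correct types, with all offsets $O(\sqrt\gamma)$, and with
$$\|v\|\le C\sqrt\gamma,\qquad|\langle w,v\rangle|\le C\gamma,\qquad|s_j|\le C\gamma/D_j\ \text{ for all }j.$$
Integrate against $\prod_jD_j\,dv_j\,ds_j$. The factors $D_j$ cancel, so the expected number of seeds with normals in a set $U$ is at most $C\mu\,\sigma(U)$. The same computation for group $j$ alone, without the constraint on $\langle w,v\rangle$, gives $CA^{d_j}\beta$. This proves the first claim.

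Seeds that are not $\eta$-good occur with probability at most $C\mu\,\epsilon(\eta)$. If the seed constructed above is $\eta$-good, then $|\langle w_j,u_i^*\rangle|\ge\eta\|w_j\|$ and $\|u_i^*\|\le1/\eta$ for every $i$. Hence *all* edges of the cell at $v_j$ have length at most $C_\eta\gamma$.

Given a seed, the probability that a further sample of some type $j\le m$ has its hyperplane within $C_\eta\gamma$ of $v_j$ is $O_\eta(\beta)$. The expected number of seeds for which this happens is $O_\eta(\mu\beta)=o(1)$.

When it does not happen, every edge at $v_j$ ends on hyperplane $0$, and no other hyperplane of type $j$ meets the simplex of group $j$. The cell is then this simplex, for each $j$, so $W\ge1$. Hence $\limsup_n\mathbb P(E\text{ and }W=0)\le C\mu\,\epsilon(\eta)$ for every $\eta$. ∎

### A.2 Proofs of the Theorems and Corollaries

**Proof of Theorem 1.** Take $p=1$ and $\gamma=tn^{-\nu_{\rm adv}}$. Then
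$$\mu=(n^{\nu_1}\gamma)^{(d+2m+1)/2},\qquad A^{d_{\min}}\beta=(n^{\nu_2}\gamma)^{(d_{\min}+2)/2}.$$
Work on the event of Lemma 1. If a configuration succeeds, the version space of any point of its product is contained in that product, and hence in $K_\gamma$. So $W\ge1$ implies $G_n^{\rm adv}\le\gamma$. For $t\ge1$, both displayed quantities are at least $t$. Lemma 3 gives $\mathbb P(G_n^{\rm adv}>\gamma)\le C/t+o(1)$, which is part 1.

In a regular problem $K=K_\gamma$, so $G_n^{\rm adv}\le\gamma$ implies $E$. For $t\le1$, one of the displayed quantities is at most $t$. Lemma 4 gives $\mathbb P(G_n^{\rm adv}\le\gamma)\le Ct+o(1)$, which is part 2.

Cross-multiplying shows that $\nu_1<\nu_2$ exactly when $d\le(m+1)d_{\min}$. In that case $\mu=t^{(d+2m+1)/2}$ and $M\to\infty$. By Lemma 4, the events $G_n^{\rm adv}>\gamma$ and $W=0$ differ with probability $o(1)$. Lemma 3 gives part 3. ∎

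**Proof of Theorem 2.** Let $\gamma=t/n$, and let test $j$ be pinned. By Lemma 2, $\|\theta_j\|\le C\gamma$ on $K_\gamma$. With probability $1-O(t)$, no sample has $|y_j|\le2C\gamma$. In that case, take any $\theta\in K_\gamma$ and replace $\theta_j$ by a vector of norm $2C\gamma$. The labeling is unchanged, and the new point lies in $\Theta\setminus K_\gamma$. Hence $\mathbb P(G_n^{\rm adv}\le\gamma)=O(t)$.

For the upper bound, (1) gives a fixed open ball $U$ with $\gamma U\subset K_\gamma$ for small $\gamma$. For each of the $J$ tests, choose $d_j+1$ normals in general position from the support of $\varphi_j(u,0)\,d\sigma$. Choose offsets so that the product of the resulting closed simplices lies in $U$. This containment persists when each pair $(u,y)$ varies in a small neighborhood.

By (S1), a sample has type $j$ and has $(u_j,y_j/\gamma)$ in a given one of these neighborhoods with probability at least $\kappa\gamma$. All the neighborhoods are therefore hit with probability at least $1-C\exp(-\kappa t)$. On the event of Lemma 1, this yields a version space inside $\gamma U$. ∎

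**Proof of Theorem 3.** Take $p=0$ and $\gamma=tn^{-\nu_{\rm cost}}$, so that $\mu=t^{(d+1)/2}$ and $M=A\to\infty$. Work on the event of Lemma 1.

On $B(Cr_n)$, the cost is a constant, plus $\sum_{j\le m}\langle q_j,\xi_j\rangle$ for fixed nonzero vectors $q_j$, plus a weighted $\ell_1$ norm of $\zeta$. It is therefore minimized separately on each factor of a product of cells.

Almost surely, $\langle q_j,u_i^*\rangle\ne0$ for every basis of type-$j$ samples and every $i$. So each bounded cell of a moved test has a unique minimizer, which is a vertex. Conversely, each vertex is the minimizer of one adjacent cell, namely the cell whose edges at that vertex all increase the cost.

Suppose that a configuration succeeds, with point $v\in K$. Take these adjacent cells for the moved tests, and the cells containing $0$ for the pinned tests. Their product meets $B(r_n)$, so it is a version space. Its minimizer is $(v,0)\in K_\gamma$. Thus $W\ge1$ implies $G_n^{\rm cost}\le\gamma$, and part 1 of Lemma 3 gives the upper bound.

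Now let the problem be regular. With probability $1-O(\beta)$, no sample has $|y_j|\le C\gamma$ for a pinned test $j$. Suppose that $\theta_V=(\xi,\zeta)\in K_\gamma$. By Lemma 2, $V$ meets $B(r_n)$ and $\|\zeta\|\le C\gamma$. The pinned cells of $V$ therefore contain $0$, which forces $\zeta=0$. Each $\xi_j$ is a vertex, so $\xi$ is the point of a successful configuration.

Hence the events $G_n^{\rm cost}>\gamma$ and $W=0$ differ with probability $o(1)$. Part 2 of Lemma 3 gives the limit law. ∎

**Proof of Theorem 4.** The new postcondition is $g>s$. Let $F(s)=\inf\{f(\theta):g(\theta)>s\}$, so that the new gap of a correct $\theta$ is $f(\theta)-F(s)$.

Translate the slab of (1), with $\zeta=0$, by $(s+C_1\gamma)w/\|w\|^2$, and call the result $K'$. If $C_1$ is large, then (S3) gives $g>s$ and $f\le s+C\gamma$ on $K'$. Thus $F(s)\le s+C\gamma$.

Next, let $\theta$ have new gap at most $\gamma$. Then $g>s\geq0$ and $0\le f\le s+C\gamma$. By (R1), $\theta$ is near $0$. We also have $L\le C\gamma$ and $f^2\le C\gamma$, so (2) yields
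$$\|\xi\|^2+\|\zeta\|\le C\gamma,\qquad L\ge-C\gamma .\tag{6}$$
The second inequality has two consequences. First, $f>s-C\gamma$, and hence $F(s)\ge s-C\gamma$. Second,
$$s<g(\theta)\le s+C\gamma.\tag{7}$$

For part 1, condition on the samples and on the candidates, which are independent of $s$. By (7), each candidate has new gap at most $\gamma$ with probability at most $C\gamma/\sqrt\gamma=C\sqrt\gamma$. By (6), only candidates in the region $\|\xi\|^2+\|\zeta\|\le C\gamma$ matter.

There is one candidate per labeling, so this region contains at most $\prod_{j=1}^J(1+n_j)^{d_j}$ of them. Here $n_j$ counts the samples with $|y_j|\le C\sqrt\gamma$ if test $j$ is moved, and with $|y_j|\le C\gamma$ if it is pinned. These counts are binomial, with means $O(A)$ and $O(\beta)$ respectively. By Hölder's inequality, the product has expectation $O(A^d)$. The probability of new gap at most $\gamma$ is therefore at most $CA^d\sqrt\gamma=Ct^{(d+1)/2}$.

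For part 2, every point of $K'$ has new gap at most $C\gamma$, because $F(s)\ge s-C\gamma$. By Lemma 3, $K'$ contains a product of vertices with probability at least $1-Ct^{-(d+1)/2}-o(1)$. As in the proof of Theorem 3, that point is a candidate on the event of Lemma 1. ∎

**Proof of Corollary 1.** By Lemma 1, it suffices to find the order of $\|\hat\theta\|$. Theorem 3 and Lemma 2 give $\|\hat\theta\|=O_{\mathbb P}(n^{-\nu_{\rm cost}/2})$.

For the lower bound, let $\gamma=tn^{-\nu_{\rm cost}}$. Except with probability $\exp(-\Lambda_0t^{(d+1)/2})+o(1)$, the repair $\hat\theta$ is the point of a successful configuration. By (4), the expected number of such points with $\|v\|\le\delta\sqrt\gamma$ is at most $C\mu\delta^{d-1}$. Choose $t$ large and then $\delta$ small. ∎

**Proof of Corollary 2.** By Theorem 1, a batch of $O(\varepsilon^{-1/\nu_{\rm adv}})$ samples has $G^{\rm adv}\le\varepsilon$ with probability at least $\frac12$. Adding samples refines the version spaces, so it cannot increase $G^{\rm adv}$. Hence $\lceil\log_2\frac1\delta\rceil$ independent batches suffice.

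By [8, Lemma 1], the number of calls is at most $n$ times the number of realizable labelings, which gives $O(n^{d+1})$. For $m=1$ we have $(d+1)/\nu_{\rm adv}=(d+3)/2$. ∎

**Proof of Corollary 3.** Parametrize halfspaces by unit normal and offset. The ratio $e$ is a $C^\infty$ function of these parameters. By Sard's theorem, almost every $c$ is a regular value of $e$ different from $e(P)$. Fix such a $c$.

A minimizing sequence of correct halfspaces has bounded offsets, since otherwise a subsequence would approach a constant classifier. Let $P^*$ be a limit point. Then $e(P^*)\ge c>e(P)$ and $Er(P,P^*)=\mathrm{OPT}<\frac12$. So $P^*$ is neither $P$ nor its complement, and their boundaries differ.

Choose coordinates $(z,b)\in\mathbb R^{d-1}\times\mathbb R$ on the features so that $P^*=[b\ge0]$. Put $a=(1,z)$. The halfspaces near $P^*$ are $P_\theta=[\langle a,\theta\rangle\le b]$, with $\theta$ in a small closed ball $\Theta$. We check (S1)–(S3), treating the single test as moved. It does not matter whether $P$ belongs to this family, because the proof of Theorem 1 uses $P$ only through $f$.

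Let $\pi$ be the density of the features. On the hemisphere of possible normals, $\varphi(u,y)=\|a\|^{d+1}\pi(z,y\|a\|)$. Gaussian decay gives (S1), and positivity of $\pi$ gives (S2).

Write $P=[\psi(z,b)\ge0]$ with $\psi$ affine. The affine function $\psi(z,0)$ is not identically zero, and
$$f(\theta)=\int\!\!\int_0^{\langle a,\theta\rangle}\operatorname{sgn}\psi(z,b)\,\pi(z,b)\,db\,dz .$$
Replacing $\pi(z,b)$ by $\pi(z,0)$ changes this by $O(\|\theta\|^2)$. So does replacing $\operatorname{sgn}\psi(z,b)$ by $\operatorname{sgn}\psi(z,0)$. Indeed, the signs differ only where $|\psi(z,0)|\le C\|\theta\|\|a\|$, and this set has measure $O(\|\theta\|)$ under $\|a\|\pi(z,0)\,dz$. Hence
$$f(\theta)=\langle w,\theta\rangle+O(\|\theta\|^2),\qquad w=\int a\,\operatorname{sgn}\psi(z,0)\,\pi(z,0)\,dz .$$
Writing $\psi(z,0)=\langle a,\theta'\rangle$ gives $\langle w,\theta'\rangle=\int|\psi(z,0)|\,\pi(z,0)\,dz>0$. So $w\ne0$.

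If $e(0)>c$, a small step along $-w$ would give a correct program with $f<0$. So $e(0)=c$, and therefore $\nabla e(0)\ne0$. By optimality, $\langle\nabla e(0),\theta\rangle>0$ implies $\langle w,\theta\rangle\ge0$. Thus $w=\lambda\nabla e(0)$ for some $\lambda>0$, which proves (S3).

The proof of part 1 of Theorem 1 now provides a version space relative to $\Theta$ that lies in $B(r_n)$ and has the required gap. By the $\varepsilon$-net theorem, with probability tending to $1$, every halfspace with that labeling is within distance $o(1)$ of $P^*$ and so belongs to $\Theta$. The same set is therefore a version space of the full repair model. ∎
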